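# Finite-state dimension is base invariant up to a bi-Lipschitz change of coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borel normality and finite-state dimension depend on the base in which a real number is written. We prove that a change of coordinates arbitrarily close to an isometry removes this dependence. For any two integer bases $a,b\ge2$ there is a computable increasing homeomorphism $g$ of $[0,1]$, with bi-Lipschitz constants arbitrarily close to 1, such that the base-$b$ finite-state dimension of $g(x)$ equals the base-$a$ finite-state dimension of $x$ for every $x\in[0,1)$. In particular, $g$ maps the $a$-normal numbers exactly onto the $b$-normal numbers.

We then prove an obstruction for several bases. A bi-Lipschitz map that sends every $a$-normal number to a number normal in $R\ge2$ given pairwise multiplicatively independent bases has distortion greater than $R^c$, for an absolute constant $c>0$. Hence no bi-Lipschitz map sends all $a$-normal numbers to absolutely normal numbers.

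## 1 Introduction

Finite-state dimension [6] measures the density of information in a sequence as seen by finite automata. A real number is normal in base $b$ exactly when its base-$b$ expansion has finite-state dimension 1 [2]. Both notions depend on the base. Cassels [5] and Schmidt [19] proved this for normality. Nandakumar and Pulari [16] constructed numbers with prescribed positive rational finite-state dimensions in independent bases.

Mayordomo [15] replaced the base by an arbitrary enumeration of a countable dense set. She proved a point-to-set principle for the resulting dimension and proposed classifying these enumerations. Calvert et al. [4] studied effective enumerations, and Pulari [18] answered her question on equidistribution in the negative. An arbitrary enumeration can ignore the geometry of the line. We consider those that respect it, namely the bi-Lipschitz images of a standard enumeration. The first classification question is then whether the geometry remembers the base.

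Smooth maps are rigid in this respect. Invertible rational affine maps preserve finite-state dimension in each base [7]. Manai [13] proved that $C^2$ maps preserving normality are affine, although non-affine $C^{1,1}$ examples exist. Hochman and Shmerkin [11] proved that the Cassels–Schmidt theorem survives $C^1$ changes of coordinates, and left open the stability of their results under bi-Lipschitz maps. The closest flexibility result we know is that of Mattila and Saaranen [14]. They give a bi-Lipschitz embedding of a single Ahlfors regular set of dimension less than 1 into any regular set of larger dimension.

In this paper we prove that one bi-Lipschitz map, of distortion arbitrarily close to 1, turns base-$a$ finite-state dimension into base-$b$ finite-state dimension at every point (Theorem 3.1). It does the same for strong dimension. It also sends every closed $\times a$-invariant set into a closed $\times b$-invariant set of the same Hausdorff dimension.

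We then prove that reaching normality in $R\ge2$ pairwise independent bases requires distortion greater than $R^{10^{-6}}$ (Theorem 4.1). Together the two theorems determine the sets of bases whose common normal numbers are images of the $a$-normal numbers under maps of distortion arbitrarily close to 1. They also show that bi-Lipschitz geometry distinguishes normality from absolute normality, although it cannot distinguish one base from another.

## 2 Preliminaries

Bases are integers $b\ge2$, and logarithms are natural. Two bases $a,b$ are *independent* if $\log a/\log b$ is irrational. Let $\Sigma_b=\{0,\dots,b-1\}$. For $x\in[0,1)$, let $\mathrm{seq}_b(x)$ be the base-$b$ expansion of $x$ that does not end in $(b-1)^\infty$. For $w\in\Sigma_b^*$, let $\mathrm{real}_b(w)$ be the number with expansion $w0^\infty$, and let $\mathcal D_b$ be the set of all such numbers.

We write $S\upharpoonright n$ for the prefix of $S$ of length $n$. A *factor* is a block of consecutive symbols. A *$b$-cell of level $n$* is an interval $[ib^{-n},(i+1)b^{-n})$ with $i$ an integer.

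A real number $x$ is *$b$-normal* if every $w\in\Sigma_b^*$ has frequency $b^{-|w|}$ in the expansion of its fractional part. Equivalently, $(b^nx)_n$ is equidistributed modulo 1. Dependent bases have the same normal numbers (see [3] for these facts). We write $\mathcal N_b$ for the set of $b$-normal numbers in $[0,1)$. A number is *absolutely normal* if it is normal in every base.

A *finite-state transducer* over $\Sigma$ ($\Sigma$-FST) has a finite set $Q$ of states and an initial state $q_0$. On reading a symbol it outputs a string in $\Sigma^*$ and changes state, both as functions of the symbol and the current state. Let $\nu(q,\pi)$ be the output on input $\pi$ from state $q$. Set
$$K^T(w)=\min\{|\pi| : \nu(q_0,\pi)=w\},$$
with $\min\emptyset=\infty$.

**Definition** ([15])**.** A *separator enumerator* (SE) is a function $f:\Sigma^*\to[0,1)$ with dense image. For $x\in[0,1)$, let
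$$\dim^f_{\rm FS}(x)=\inf_T\liminf_{\delta\to0}\frac{\min\{K^T(w):|f(w)-x|<\delta\}}{\log_{|\Sigma|}(1/\delta)} .$$
The point $x$ is *$f$-normal* if this value is 1. For $f=\mathrm{real}_b$ we write $\dim^b_{\rm FS}$.

Let $\mathrm{Dim}^b_{\rm FS}(x)$ be the finite-state strong dimension [1] of $\mathrm{seq}_b(x)$.

**Theorem 2.1** ([8, 15, 2])**.** *For every $x\in[0,1)$,*
$$\dim^b_{\rm FS}(x)=\inf_T\liminf_n\frac{K^T(\mathrm{seq}_b(x)\upharpoonright n)}n,\qquad \mathrm{Dim}^b_{\rm FS}(x)=\inf_T\limsup_n\frac{K^T(\mathrm{seq}_b(x)\upharpoonright n)}n .$$
*Moreover, $x\in\mathcal N_b$ if and only if $\dim^b_{\rm FS}(x)=1$.*

A map $g:[0,1]\to\mathbb R$ is *bi-Lipschitz* if the quotients $|g(x)-g(x')|/|x-x'|$ have finite supremum and positive infimum. The ratio of the supremum to the infimum is its *distortion*.

Let $g$ be an increasing bi-Lipschitz homeomorphism of $[0,1]$. We call $f=g\circ\mathrm{real}_a$ a *bi-Lipschitz enumerator*. Since $g$ changes precisions by bounded factors,
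$$\dim^f_{\rm FS}(g(x))=\dim^a_{\rm FS}(x).\tag{1}$$

## 3 A bi-Lipschitz change of base for finite-state dimension

**Theorem 3.1.** *Let $a,b\ge2$ and $\varepsilon>0$. There is a computable increasing homeomorphism $g$ of $[0,1]$, with all difference quotients in $[1-\varepsilon,1+\varepsilon]$, such that $g(\mathcal D_a)=\mathcal D_b$ and, for every $x\in[0,1)$,*
$$\dim^b_{\rm FS}(g(x))=\dim^a_{\rm FS}(x),\qquad \mathrm{Dim}^b_{\rm FS}(g(x))=\mathrm{Dim}^a_{\rm FS}(x).$$
*In particular, $g(\mathcal N_a)=\mathcal N_b$.*

The construction reads the expansions of $x$ and $g(x)$ in windows of increasing length. When either expansion shows a compressible window, the map is *reset*: an $a$-cell is sent exactly onto a $b$-cell and the windows become short again. Compressible windows are rare, so the rest of the interval can absorb the necessary change of length. Shortly after a reset, the two expansions nearly determine each other. Long after a reset, both are nearly incompressible.

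We first define compressibility for factors.

**Definition.** For a $\Sigma_b$-FST $T$, let
$$C^T(w)=\min\{|\pi|: w\text{ is a factor of }\nu(q,\pi)\text{ for some }q\in Q\}.$$
Let $c_T=2|Q|\max\{1,\max_{q\in Q,\,d\in\Sigma_b}|\nu(q,d)|\}$.

**Lemma 3.2.**

1. *For $\ell\ge1$ and real $j\ge0$, at most $c_Tb^j$ strings $w$ of length $\ell$ have $C^T(w)\le j$.*
2. *If $w_1,\dots,w_s$ are nonempty factors of $w$ in disjoint positions, then $\sum_iC^T(w_i)\le K^T(w)+s$.*

**Proof.** If $\pi$ attains $C^T(w)$, then $w$ starts inside the output of the first symbol of $\pi$. So $w$ is determined by $q$, $\pi$ and this starting position, which gives 1.

For 2, take a shortest input producing $w$. Each $w_i$ is covered by the output of a minimal segment of this input, and consecutive segments share at most one symbol. $\Box$

**Definition.** Fix a computable list of all $\Sigma_b$-FSTs. Let $\mathcal T^b_p$ be its longest initial segment with $\sum c_T\le p$. A string $w\in\Sigma_b^*$ is *$p$-compressible* if $C^T(w)\le(1-1/p)|w|$ for some $T\in\mathcal T_p^b$.

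This property is decidable. By Lemma 3.2, the proportion of $p$-compressible strings in $\Sigma_b^\ell$ is at most $p\,b^{-\ell/p}$. We use the same definitions in base $a$.

It suffices to prove the theorem with $2\varepsilon$ in place of $\varepsilon$, for rational $\varepsilon\le1/10$. Call $n\ge0$ *admissible* if $|a^n/b^m-1|\le\varepsilon$ for some integer $m$. This $m=m(n)$ is unique. The admissible integers include 0 and have bounded gaps, since they are the return times of a circle rotation to a neighborhood of its starting point.

Fix an integer $p_0\ge1/\varepsilon$, sufficiently large in terms of $a,b,\varepsilon$. In this section implicit constants depend only on $a,b,\varepsilon$.

**Definition.** Let $n$ be admissible and $p\ge p_0$. A *box of level $n$ and rank $p$* is a pair of intervals $(I,J)$ such that

- $I$ is a union of at most $a^p$ $a$-cells of level $n$,
- $J$ is a union of $b$-cells of level $m(n)$, and
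- the *slope* $|J|/|I|$ differs from 1 by at most $2\varepsilon-1/p$.

The level and rank are part of the data of the box. The interval $J$ has at most $2a^p$ cells. One $a$-cell of level $n$ and one $b$-cell of level $m(n)$ always form a box of rank $p_0$, which we call a *reset box*.

Given a box, let $n'$ be the least admissible integer with $n'\ge n+p^3$, so that $n'\le n+2p^3$. Put $m=m(n)$ and $m'=m(n')$. The *fine cells* are the $a$-cells of level $n'$ in $I$ and the $b$-cells of level $m'$ in $J$. A fine cell is *marked* if its last $n'-n$ digits, respectively its last $m'-m$ digits, form a $p$-compressible string.

**Lemma 3.3.** *The intervals $I$ and $J$ can be partitioned into equally many intervals which, paired in order, form boxes of level $n'$. Each of these is either a reset box or a box of rank $p+1$ with no marked cell on either side.*

*Measured in fine cells from the left endpoints, the subdivision is a computable function of $p$, $n'-n$, $m'-m$ and the numbers of cells in $I$ and $J$.*

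**Proof.** Using fine cells as units, identify $I$ with $[0,N)$ and $J$ with $[0,N')$. Let $\tau=N'/N$ and $\kappa=a^{n'}/b^{m'}$. The slope of the box is $\kappa\tau$, so $0.7\le\tau\le1.4$. Since $b^{m'-m}\ge\frac9{11}a^{n'-n}$, the total number of marked cells is $O(pa^{-p^2}N)$.

Let $s=a^{p+1}$, which divides $N$, and cut $I$ into the segments $[is,(i+1)s)$. Define $\chi:\mathbb R\to[0,1]$ in terms of the distance to the union of the marked $b$-cells. It equals 1 at distance at most $3s$, equals 0 at distance at least $4s$, and is linear in the distance in between. Let $\chi_i\equiv1$ if segment $i$ contains a marked $a$-cell, and let $\chi_i=\chi$ otherwise.

For a parameter $c$ with $|c-\tau|\le p^{-3}$, put
$$z_0=0,\qquad z_{i+1}=z_i+s\big(\chi_i(z_i)+c\,(1-\chi_i(z_i))\big).$$
Each step has length between $s/2$ and $3s/2$. Thus each marked cell causes $\chi_i(z_i)>0$ for only $O(1)$ indices $i$, and
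$$z_{N/s}=cN+O(spa^{-p^2}N).$$
For large $p_0$ the error is less than $p^{-3}N-1$. Since $z_{N/s}$ is continuous in $c$, some rational $c$ in the allowed range gives $N'<z_{N/s}<N'+1$. Take the first such $c$ in a fixed list of the rationals. Pair segment $i$ with $[\lfloor z_i\rfloor,\lfloor z_{i+1}\rfloor)$. These intervals partition $J$.

If $\chi_i(z_i)=1$, both members of the pair have exactly $s$ cells, and we split the pair into $s$ reset boxes.

Otherwise neither member contains a marked cell. The slope of the pair is within $2/s$ of a convex combination of $\kappa$ and $\kappa c$. It therefore differs from 1 by at most
$$2\varepsilon-\frac1p+\frac2{p^3}+\frac2s\le2\varepsilon-\frac1{p+1}.$$
So the pair is a box of rank $p+1$.

Whether a fine cell is marked depends only on the listed data and its position relative to the left endpoint. This gives the last assertion. $\Box$

Start with the reset box $([0,1),[0,1))$ of level 0 and subdivide repeatedly. Generation $t$ defines a piecewise affine homeomorphism of $[0,1]$ with slopes in $[1-2\varepsilon,1+2\varepsilon]$. Its intervals $I$ have length at most $a^{1-t}$. These maps therefore converge effectively and uniformly to an increasing homeomorphism $g$ with the same bounds on its difference quotients. We have $g(I)=J$ for every box of the construction.

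Fix $x\in[0,1)$ and let $y=g(x)$. Let $(I_t,J_t)$ be the box of generation $t$ with $x\in I_t$. Let $n_t$ be its level, $p_t$ its rank, and $m_t=m(n_t)$. *Window $t$* consists of the strings
$$u_t=\mathrm{seq}_a(x)[n_t..n_{t+1}-1],\qquad v_t=\mathrm{seq}_b(y)[m_t..m_{t+1}-1].$$
The construction gives the following properties.

- **(W1)** $p_t^3\le|u_t|\le2p_t^3$, and $|(n_t-n_s)\log a-(m_t-m_s)\log b|\le1/4$ for all $s,t$.
- **(W2)** Either box $t+1$ is a reset box, or $p_{t+1}=p_t+1$ and neither $u_t$ nor $v_t$ is $p_t$-compressible.

**Definition.** A *$P$-pair* is a pair $(u_s\cdots u_{t-1},\,v_s\cdots v_{t-1})$, with $s<t$, that arises from some $x$ with $p_s,\dots,p_{t-1}\le P$.

**Lemma 3.4.** *A string of length $\ell$ is the first component of at most $e^{O(P)}\ell$ $P$-pairs. The same holds for second components.*

**Proof.** By (W1), the length of either component determines the length of the other. Consider the *pattern*
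$$\{(n-n_s,\ m(n)-m_s): n_s\le n\le n_t,\ n\text{ admissible}\}.$$
Put $\kappa=a^{n_s}/b^{m_s}\in[1-\varepsilon,1+\varepsilon]$. A pair $(i,j)$ with $0\le i\le n_t-n_s$ belongs to the pattern exactly when $|\kappa a^ib^{-j}-1|\le\varepsilon$. Only $O(\ell)$ pairs can do so, each for an interval of values of $\kappa$. Hence there are $O(\ell)$ possible patterns.

In addition to the pattern, specify

- $p_s$ and the numbers of cells in $I_s$ and $J_s$, and
- the positions, within each of the boxes $s$ and $t$, of the cells containing $x$ and $y$.

There are $e^{O(P)}$ choices for these additional data. By the last assertion of Lemma 3.3, the data and either component determine the boxes $s+1,\dots,t$ successively, relative to the left endpoints of box $s$. They then determine the relative positions of the level-$n_t$ cell of $x$ and the level-$m_t$ cell of $y$. Reducing these positions modulo $a^{n_t-n_s}$ and $b^{m_t-m_s}$ gives both components. $\Box$

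We next show that a transducer on one side can be simulated on the other.

**Lemma 3.5.** *For every $\Sigma_a$-FST $T$ and every sufficiently large $P$, there is a $\Sigma_b$-FST $T'$ such that*
$$K^{T'}(\mathrm{seq}_b(g(x))\upharpoonright m)\log b\le K^T(\mathrm{seq}_a(x)\upharpoonright n)\log a+O(n/P+P^3)$$
*for all $x$ and all $n,m$ with $|n\log a-m\log b|\le\log(ab)$. The same holds with the two sides exchanged.*

**Proof.** Take $P\ge2p_0$ with $T\in\mathcal T_P^a$. Choose $L\ge P^3$, with $L=O(P^3)$, that bounds $|v|$ for all $P$-pairs $(u,v)$ with $|u|\le3P^3$.

For nonempty $z\in\Sigma_b^{\le L}$, let $\mathrm{cost}(z)$ be the minimum of $|z|\log b$ and all the numbers $C^T(u)\log a$, where $(u,z)$ is a $P$-pair with $|u|\le3P^3$. By Lemmas 3.2 and 3.4, at most $e^{j+O(P)}$ strings have cost at most $j$. All costs are $O(P^3)$, so
$$\sum_ze^{-\mathrm{cost}(z)}\le e^{O(P)}.$$
Kraft's inequality gives a prefix code over $\Sigma_b$ in which $z$ has a codeword of length at most $(\mathrm{cost}(z)+O(P))/\log b$. Let $T'$ decode concatenations of these codewords.

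Fix $x,n,m$, and let $t$ be largest with $n_t\le n$ and $m_t\le m$. Then $m-m_t=O(p_t^3)$. Call window $j$ *low* if $p_j\le P$ and *high* otherwise.

Among the windows before $t$, divide each maximal run of low windows into *groups*. Close a group when its base-$a$ length reaches $P^3$ or the run ends. Each group is a $P$-pair $(u,v)$ with $|u|\le3P^3$. Every high window has base-$a$ length greater than $P^3$. Hence the total number of groups and high windows is $O(1+n/P^3)$.

Call a high window $j\le t$ *terminal* if $j=t$ or box $j+1$ is a reset box. A terminal window of rank $p$ is immediately preceded by windows of ranks $p_0,\dots,p-1$. Their total length is at least a constant times $p^4$. These stretches are disjoint for different terminal windows. So the terminal windows have total length $O(n/P)$.

For every other high window $j<t$, (W1) and (W2) give
$$|v_j|\log b\le\big(C^T(u_j)+|u_j|/P\big)\log a+1 .$$

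Now parse $\mathrm{seq}_b(g(x))\upharpoonright m$. Use one string for each group. Cut each high window before $t$, and also the last $m-m_t$ digits, into strings of length $L$ and at most one shorter string. This uses $O(1+n/P^3)$ strings, of total cost at most
$$\Big(\sum_{\text{groups }(u,v)}C^T(u)+\sum_{\substack{j<t\text{ high,}\\ \text{not terminal}}}C^T(u_j)\Big)\log a+O(n/P+P^3).$$
By Lemma 3.2, the expression in parentheses is at most $K^T(\mathrm{seq}_a(x)\upharpoonright n)+O(1+n/P^3)$. The code adds $O(P)$ for each string, and the inequality follows.

For the other direction, keep the same groups and exchange the roles of the strings $u$ and $v$. $\Box$

**Proof of Theorem 3.1.** Divide the inequalities of Lemma 3.5 by $n\log a$, take lower or upper limits, and let $P\to\infty$. Theorem 2.1 gives both equalities of dimensions.

A string of zeros filling a window of sufficiently large rank $p$ is $p$-compressible. So if $x\in\mathcal D_a$ or $g(x)\in\mathcal D_b$, then (W2) forces infinitely many resets. At a sufficiently late reset one of the two points is the left endpoint of its cell, and then so is the other. Hence $g(\mathcal D_a)=\mathcal D_b$. $\Box$

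By (1), the theorem has the following form for enumerators.

**Corollary 3.6.** *For all $a,b\ge2$ there is a computable bi-Lipschitz enumerator $f:\Sigma_a^*\to[0,1)$, with image $\mathcal D_b$, such that $\dim^f_{\rm FS}(x)=\dim^b_{\rm FS}(x)$ for all $x\in[0,1)$.*

The map also acts on all invariant sets at once.

**Corollary 3.7.** *Let $g$ be the map constructed above, viewed on $\mathbb R/\mathbb Z$. Every closed set $X$ with $aX\subseteq X$ is mapped by $g$ into a closed set $Y$ with $bY\subseteq Y$ and $\dim_{\rm H}Y=\dim_{\rm H}X$.*

**Proof.** We may assume that $X$ is a nonempty proper subset. Let $Y$ be the closure of $\bigcup_{j\ge0}b^jg(X)$. Since $Y\supseteq g(X)$, we have $\dim_{\rm H}Y\ge\dim_{\rm H}X$.

The expansions of the points of $X$ omit some fixed string. So for some $k$ they have at most $a^{k-1}$ factors of length $k$. A block decoder $T$ then satisfies $C^T(u)\le(1-1/k)|u|+k$ for all their factors $u$. By (W2), the ranks along points of $X$ are bounded by some $P$.

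A factor of length $\ell$ of $\mathrm{seq}_b(g(x))$, with $x\in X$, therefore lies in the second component of a $P$-pair $(u,v)$ with $|v|\le\ell+O(P^3)$. Here $u$ is a factor of $\mathrm{seq}_a(x)$, so it names an $a$-cell meeting $X$. By Lemma 3.4 and (W1), the upper box dimension of $Y$ is at most that of $X$. The latter equals $\dim_{\rm H}X$, because $X$ is closed and invariant [10]. $\Box$

For comparison, let $a,b$ be independent. Shmerkin [20] and Wu [21] proved Furstenberg's conjecture that, for such invariant sets,
$$\dim_{\rm H}(h(X)\cap Y)\le\max\{0,\dim_{\rm H}X+\dim_{\rm H}Y-1\}$$
for every invertible affine map $h$. With $Y$ as in Corollary 3.7, the single map $g$ violates this inequality for every $X$ with $0<\dim_{\rm H}X<1$.

The regularity in Theorem 3.1 cannot be raised to $C^1$.

**Observation 3.8.** *If $a,b$ are independent, a bi-Lipschitz homeomorphism $g$ of $[0,1]$ with $g(\mathcal N_a)=\mathcal N_b$ is not $C^1$ on any interval.*

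**Proof.** Let $z$ have independent base-$a^2$ digits, uniform on $\{0,1\}$. By [11, Theorem 1.4], $h(z)$ is almost surely $b$-normal for each $C^1$ diffeomorphism $h$ of $\mathbb R$. If $g$ were $C^1$ on an interval, then for a suitable $w$ the map $z\mapsto g(\mathrm{real}_a(w)+a^{-|w|}z)$ would extend from $[0,1]$ to such an $h$. But $\mathrm{real}_a(w)+a^{-|w|}z$ is never $a$-normal. $\Box$

## 4 A distortion bound for normality in several bases

**Theorem 4.1.** *Let $\Lambda=10^6$, $a\ge2$ and $R\ge2$, and let $b_1,\dots,b_R$ be pairwise independent bases. Let $g:[0,1]\to\mathbb R$ be bi-Lipschitz with distortion at most $R^{1/\Lambda}$. Then there is an $a$-normal $x\in[0,1)$ such that $g(x)$ is not $b_j$-normal for some $j$.*

We choose the digits of $x$ at random, biasing a Weyl sum of $g(x)$ while keeping a given block statistic of $x$ unbiased. Two things can block such a bias. The map $g$ may bend, and we turn bending into a gain by using a convex function of its slope. Or the Weyl sum may be locally parallel to the block statistic. We show that this is limited to roughly a fraction $1/R$ of the steps, because one expansion has too little information to predict $R$ expansions.

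Viewing the slopes as a bounded martingale is standard (see [9]). The use of earlier digits to spread out later phases in another base goes back to the arguments of Cassels, Schmidt and Host [5, 19, 12].

We may assume that $g$ is increasing, with difference quotients in $[D_0,D_0R^{1/\Lambda}]$. After squaring the bases, we may assume $b_j\ge4$. Let $A$ be a large power of $a$, and let $r=\log A$.

In this section $C$ and all implicit constants depend only on $g$ and $b_1,\dots,b_R$, unless stated otherwise. The notation $o(r)$ refers to $A\to\infty$, uniformly in all the remaining variables. We write $|z|_{\mathbb T}$ for the distance from $z$ to $\mathbb Z$. For real functions on $\Sigma_A$ we use the inner product $\langle f,f'\rangle=A^{-1}\sum_if(i)f'(i)$ and its norm $\|\cdot\|$.

Let
$$F_j=\{3^ib_j^m: i,m\ge0,\ 3^{i+1}\le b_j\}.$$
Consecutive elements of $F_j$ have ratio in $[3,9)$. Let $F$ be the union of the $F_j$, counted with multiplicity. Let $F(n)$ be its part in $(A^n,A^{n+1}]$, and let $N_n=|F(n)|$. For large $A$,
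$$Rr/3\le N_n\le Rr .$$

**Definition.** For $w\in\Sigma_A^n$, let $I_w$ be the $A$-cell named by $w$, and let $y_w=g(\mathrm{real}_A(w))$. Put
$$D(w)=\frac{|g(I_w)|}{|I_w|},\qquad M(w)=\sum_{q\in F}\frac1{|g(I_w)|}\int_{g(I_w)}\cos(2\pi qy)\,dy .$$
For $i\in\Sigma_A$, put
$$f_w(i)=M(wi)-M(w),\qquad v_w(i)=\frac{D(wi)}{D(w)}-1 .$$
The string $w$ is *calm* if $|D(wi)-D(w)|\le1/A$ for all $i$. Its *rounded slope* is $\lambda(w)=\lceil AD(w)\rceil/A$.

A term of $M(w)$ with $q>A^n$ is $O(A^n/q)$. For $q\le A^n$, the cosine varies by $O(q/A^n)$ on $g(I_w)$. Therefore
$$M(w)=\sum_{q\in F,\ q\le A^n}\cos(2\pi qy)+O(1)\qquad(y\in g(I_w)).\tag2$$
In particular $\|f_w\|_\infty=O(r)$. Additivity of lengths and integrals gives
$$\langle v_w,1\rangle=0,\qquad\langle1+v_w,f_w\rangle=0.\tag3$$
If $w$ is calm, adding the lengths of consecutive intervals $g(I_{wi})$ gives
$$y=y_w+(\lambda(w)i+O(1))A^{-n-1}\qquad(y\in g(I_{wi})).\tag4$$

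**Lemma 4.2.** *Let $w,w'\in\Sigma_A^n$ be calm, with $\lambda(w)=\lambda(w')$. Then $\langle f_w,1\rangle=O(1)$ and*
$$\langle f_w,f_{w'}\rangle=\frac12\sum_{q\in F(n)}\cos 2\pi q(y_w-y_{w'})+o(r).$$

**Proof.** Let $\omega_q=\lambda(w)qA^{-n}$, so that $\omega_q\ge D_0$. By (2) and (4),
$$f_w(i)=\sum_q\cos2\pi(qy_w+\omega_qi/A)+O(1).$$
Here $q$ ranges over $F(n)$, omitting the $O(1)$ frequencies with $\omega_q>A/4$. For $0<|\omega|\le A/2$, the mean of $e^{2\pi\mathrm i\,\omega d/A}$ over $d\in\Sigma_A$ has modulus at most $1/(2|\omega|)$. This gives the first assertion.

Expand the inner product of the two cosine sums. The terms with frequency $\omega_q-\omega_q$ give the main term, up to $O(1)$. Fix $0<\sigma<1/2$, and call two different members $q,q'$ of $F(n)$ *close* if $|\log(q/q')|\le\sigma$. Apart from the differences of close pairs, all remaining frequencies satisfy
$$|\omega_q\pm\omega_{q'}|\ge\sigma\sqrt{\omega_q\omega_{q'}}.$$
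Since $\sum_q\omega_q^{-1/2}=O(1)$, these terms contribute $O(1/\sigma)$.

A close pair has the form $(3^ib_j^m,3^{i'}b_{j'}^l)$ with $j\ne j'$. Two different close pairs with the same $i,i',j,j'$ satisfy
$$|(m-m')\log b_j-(l-l')\log b_{j'}|\le2\sigma.$$
By independence this forces $|m-m'|\ge G(\sigma)$, where $G(\sigma)\to\infty$ as $\sigma\to0$. So there are $O(1+r/G(\sigma))$ close pairs. Letting $A\to\infty$ and then $\sigma\to0$ shows that the total error is $o(r)$.

In particular, the cosine sums have norm $O(\sqrt r)$. The $O(1)$ errors in $f_w$ and $f_{w'}$ thus change the inner product by only $O(\sqrt r)$. $\Box$

Now fix $n_0\ge0$, $k\ge1$ and a function $\varphi:\Sigma_A^k\to\mathbb R$. The positions from $n_0$ on are divided into consecutive *blocks* of length $k$. For $|z|\le k$, let $\bar\varphi(z)$ be the average of $\varphi$ over the extensions of $z$. For $|w|\ge n_0$, let $w^*$ be the suffix of $w$ of length $(|w|-n_0)\bmod k$, and put
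$$\varphi_w(i)=\bar\varphi(w^*i)-\bar\varphi(w^*),\qquad V_w=\mathrm{span}\{1,\varphi_w\}.$$
Note that $\langle\varphi_w,1\rangle=0$.

**Definition.** Let $\eta=10^{-4}$. A string $w$ of length $n\ge n_0$ is *aligned* if it is calm and $\mathrm{dist}(f_w,V_w)\le\eta\sqrt{N_n}$.

**Lemma 4.3.** *For large $A$ there are $L,\gamma>0$, depending on $A$ but not on $n_0,k,\varphi$, with the following property. Let*
$$\Psi(w)=M(w)+L(D(w)/D_0)^\Lambda .$$
*For each $w$ with $|w|\ge n_0$ there is a distribution of the next digit, with all probabilities at most $2/A$, under which $\varphi_w$ has mean zero and the mean increment $\Gamma(w)$ of $\Psi$ satisfies*
$$\Gamma(w)\ge\begin{cases}-\gamma R/20&\text{if }w\text{ is aligned},\\ \gamma&\text{if }w\text{ is calm and not aligned},\\ 2R\gamma&\text{if }w\text{ is not calm}.\end{cases}$$

**Proof.** We take $L$ large in terms of $A$ and set $\gamma=\eta^2r/(384L)$. Write $f=f_w$, $v=v_w$, $N=N_{|w|}$ and $\Phi=L(D(w)/D_0)^\Lambda$. The distortion hypothesis gives $L\le\Phi\le LR$. The increment of $\Psi$ is
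$$\psi=f+\Phi\big((1+v)^\Lambda-1\big).$$

Let $\psi^\perp$ be the component of $\psi$ orthogonal to $V_w$. Put $u=\psi^\perp/\|\psi^\perp\|_\infty$, or $u=0$ if $\psi^\perp=0$. Give digit $i$ probability $(1+u(i))/A$. This is a distribution with probabilities at most $2/A$, and $\varphi_w$ has mean zero under it.

Let $\rho(t)=(1+t)^\Lambda-1-\Lambda t$, a nonnegative convex function. By (3) and the inequality $\|\cdot\|_\infty\le\sqrt A\,\|\cdot\|$,
$$\Gamma(w)\ge-\langle v,f\rangle+\Phi\langle\rho(v),1\rangle+\|\psi^\perp\|/\sqrt A .$$

Choose $\tau>0$, independently of $L$ and $w$, so small that $\|v\|_\infty\le\tau$ implies calmness, and that
$$\rho(t)\ge\Lambda^2t^2/4,\qquad|(1+t)^\Lambda-1|\le2\Lambda|t|\qquad(|t|\le\tau).$$
If $\|v\|_\infty>\tau$, then for large $L$
$$\Gamma(w)\ge-O(r)+L\Lambda^2\tau^2/(4A)\ge2R\gamma.$$
This covers all strings that are not calm.

Suppose now that $\|v\|_\infty\le\tau$. Lemma 4.2 gives $\|f\|^2\le N$. With $s=\Phi\Lambda\|v\|/\sqrt N$, we get
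$$\Gamma(w)\ge\frac N\Phi\Big(\frac{s^2}4-\frac s\Lambda\Big)+\frac{\|\psi^\perp\|}{\sqrt A}.\tag5$$
The first term is always at least $-Rr/(L\Lambda^2)\ge-\gamma R/20$. This settles the aligned case.

If $w$ is not aligned, then $\|\psi^\perp\|\ge(\eta-2s)\sqrt N$. When $s\le\eta/4$, the last term of (5) is at least $\eta\sqrt N/(2\sqrt A)$, so $\Gamma(w)\ge\gamma$ for large $L$. When $s>\eta/4$, we have $s\ge8/\Lambda$, and
$$\Gamma(w)\ge\frac{Ns^2}{8\Phi}\ge\frac{Rr}3\cdot\frac{\eta^2}{128LR}=\gamma.\qquad\Box$$

We call the random process defined by these distributions the *$\varphi$-strategy*. The increments $\varphi_w$ telescope over a block. So under this strategy, the expected value of $\varphi$ on each block equals the uniform average of $\varphi$.

To bound the number of aligned steps we need the different bases to be jointly well distributed. Put $H=A^k$ and $B=R(R+2)$. Let $q_j(n)$ be the least power of $b_j$ greater than $A^n$.

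**Definition.** The integer $n$ is *good* if
$$\Big|\sum_jh_jq_j(n)\Big|>A^nH^{-R(R+1)}$$
for every nonzero $h\in\mathbb Z^R$ with all $|h_j|<H$.

**Lemma 4.4.** *There is a constant $C_A$, independent of $k$, such that for each $k$, all sufficiently large $\ell$ and all $n_0$, at most $C_A\ell/H$ of the integers $n_0+tk$, $0\le t<\ell$, fail to be good.*

**Proof.** Constants in this proof may depend on $A$. Let $\alpha_j=\log A/\log b_j$, so that $q_j(n)/A^n=b_j^{1-\{n\alpha_j\}}$. Let $V$ be the tangent space of the closure of $\mathbb Z\alpha$ in $\mathbb T^R$. It is a rational subspace of $\mathbb R^R$.

We claim that for $i\ne j$ the linear forms $\zeta_i\log b_i$ and $\zeta_j\log b_j$ differ on $V$. Otherwise the projection of $V$ to these two coordinates is a rational subspace of a line of irrational slope, and hence is zero. Then $\alpha_i$ and $\alpha_j$ are both rational, which contradicts independence. So we can fix $\zeta\in V$ for which the numbers $\mu_j=-\zeta_j\log b_j$ are distinct.

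Let $p(s)=\sum_{j=1}^Rc_je^{\mu_js}$, and let $E\subseteq[0,1]$ have positive measure. The Turán–Nazarov inequality [17] states that, for an absolute constant $C_0$,
$$\sup_{[0,1]}|p|\le e^{\max_j|\mu_j|}(C_0/|E|)^{R-1}\sup_E|p| .$$
The exponentials are linearly independent, so for $p\ne0$ it follows that
$$|\{s\in[0,1]:|p(s)|\le\delta\}|=O\big((\delta/\max_j|c_j|)^{1/(R-1)}\big).\tag6$$

Let $Z\subseteq\mathbb T^R$ be the image of the set of $\theta\in[0,1]^R$ for which $|\sum_jh_jb_j^{1-\theta_j}|\le H^{-R(R+1)}$ for some $h$ as in the definition. The set $Z$ is closed, and it contains $n\alpha$ whenever $n$ is not good.

For any $\theta$, the segment $\theta+s\zeta$, $0\le s\le1$, meets $O(1)$ integer translates of the unit cube. Apply (6) to each translate and each $h$, noting that the largest coefficient is bounded below. The set of $s\in[0,1]$ with $\theta+s\zeta\in Z$ then has measure
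$$O\big(H^{R-R(R+1)/(R-1)}\big)=O(1/H).$$

The closures of $\mathbb Zk\alpha$ and $\mathbb Z\alpha$ have the same identity component. So a probability measure invariant under translation by $k\alpha$ is invariant under every $s\zeta$. By Fubini's theorem it gives $Z$ mass $O(1/H)$.

As $\ell\to\infty$, with $n_0$ varying arbitrarily, every weak limit of the empirical measures of $((n_0+tk)\alpha)_{t<\ell}$ is such a measure. Since $Z$ is closed, the lemma follows. $\Box$

An *itinerary* for a set of frequencies assigns a real number $\xi_q$ to each frequency $q$. A point $y$ *follows* it if $|qy-\xi_q|_{\mathbb T}\le1/100$ for all these $q$.

**Lemma 4.5.** *Let $n$ be good, and let $J$ be an interval of length at least $D_0A^{-n+Bk}$. The proportion of $J$ that follows a given itinerary for $F(n)\cup\dots\cup F(n+k-1)$ is $O(H^{-R})$.*

**Proof.** Let $z$ be the difference of two points following the itinerary. Then $|qz|_{\mathbb T}\le1/50$ for all the frequencies concerned.

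Suppose that $b_j^m$ and $b_j^{m+1}$ are among these frequencies. Induction on $i$ gives $|3^ib_j^mz|_{\mathbb T}=3^i|b_j^mz|_{\mathbb T}$ whenever $3^{i+1}\le b_j$. Hence $b_j|b_j^mz|_{\mathbb T}\le9/50$, and so $|b_j^{m+1}z|_{\mathbb T}=b_j|b_j^mz|_{\mathbb T}$.

It follows that $|q_j(n)z|_{\mathbb T}=O(1/H)$. For points $y$ following the itinerary, the vector $(q_j(n)y)_j$ therefore lies in a fixed union of $O(1)$ cubes of side $1/H$ in $\mathbb T^R$.

The Fejér kernel $\sum_{|h|<H}(1-|h|/H)e^{2\pi\mathrm iht}$ is nonnegative, and it is at least $H/3$ for $|t|\le1/(2H)$. Bound the indicator of each cube by $(3/H)^R$ times a product of translated Fejér kernels, and average over $y\in J$. Since $n$ is good, the result is at most
$$\Big(\frac3H\Big)^R\Big(1+\frac{(2H)^R}{|J|A^nH^{-R(R+1)}}\Big)=O(H^{-R}).\qquad\Box$$

**Lemma 4.6.** *The following holds for all sufficiently large $A$, uniformly in $n_0,k,\varphi$. Let a block start at a good position $n\ge n_0+Bk$, and run the $\varphi$-strategy from any string $w_0$ of length $n-Bk$. Among the prefixes of lengths $n,\dots,n+k-1$, let $S$ be the number that are aligned and $U$ the number that are not calm. Then*
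$$\Pr\Big[S>\frac{4k}{3R}+2U\Big]\le A^22^{-k}.$$

**Proof.** Let $w$ be aligned and put $N=N_{|w|}$. By Lemma 4.2, $\varphi_w\ne0$ and there is an orthogonal decomposition
$$f_w=\beta+t\,\varphi_w/\|\varphi_w\|+e,$$
where $\beta$ is a constant and
$$\beta=O(1),\qquad\|e\|^2\le\eta^2N,\qquad t^2=N/2-\|e\|^2+o(r).\tag7$$

The *record* of $x\in I_{w_0}$ consists of its $k$ digits in the block, together with the rounded slope and the type of each of the $k$ prefixes. There are four types: not calm, calm and not aligned, aligned with $t>0$, and aligned with $t<0$.

A rounded slope has at most $A^2$ possible values, and at most 3 when it follows a calm prefix of known rounded slope. So the number of records with a given value of $U$ is at most
$$12^kA^{k+2+2U}.\tag8$$

Fix a record that occurs, and fix a step $m\in[n,n+k)$. We count the itineraries for $F(m)$ needed to cover the points $g(x)$ with this record.

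In all cases $O(A^R)$ itineraries suffice. Indeed, every $q\in F_j\cap F(m)$ is an integer multiple of $q_j(m)/b_j$, with multiplier at most $b_jA$. So it is enough to specify each $q_j(m)y/b_j$ modulo 1 to within $1/(100b_jA)$.

At an aligned step, we claim that $A^{R/10}$ itineraries suffice. Fix one point $x'$ with the record, and let $x$ be any other. Let $w',w$ be their prefixes of length $m$, let $y',y$ be their images under $g$, and put $N=N_m$.

The digits in the block agree, so $\varphi_w=\varphi_{w'}$. The coefficients $t,t'$ in (7) have the same sign, so
$$(t-t')^2\le|t^2-t'^2|\le\eta^2N+o(r).$$
Thus $\|f_w-f_{w'}\|^2\le5\eta^2N+o(r)$.

The rounded slopes and next digits also agree, so (4) gives $y-y'=y_w-y_{w'}+O(A^{-m-1})$. Lemma 4.2 now yields
$$8\sum_{q\in F(m)}|q(y-y')|_{\mathbb T}^2\le\sum_{q\in F(m)}\big(1-\cos2\pi q(y-y')\big)\le5\eta^2N+o(r)\le8\eta^2N .$$
Hence $|qy-qy'|_{\mathbb T}\le1/100$ for all but at most $10^{-4}N$ frequencies. Use a multiple of $1/50$ as $\xi_q$ at each exceptional frequency, and use $\xi_q=qy'$ elsewhere. The number of itineraries needed is at most
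$$\sum_{j\le10^{-4}N}\binom Nj50^j\le1000^{10^{-4}N}\Big(1+\frac1{20}\Big)^N\le e^{N/10}\le A^{R/10},$$
as claimed.

Combine the $k$ steps and apply Lemma 4.5 to $J=g(I_{w_0})$. Since $g$ is bi-Lipschitz, the proportion of $I_{w_0}$ with the given record is at most
$$C^kA^{R(k-S)+RS/10}A^{-Rk}=C^kA^{-9RS/10}.$$

If $S>4k/(3R)+2U$, then $9RS/10\ge6k/5+2U$. Using (8) and summing over $U$, all such records together occupy a proportion at most $A^2C^kA^{-k/5}$ of $I_{w_0}$, with a larger $C$.

The record is determined by the first $(B+1)k$ digits after $w_0$. The strategy multiplies the uniform probability of each such extension by at most $2^{(B+1)k}$. It therefore suffices to take $A^{1/5}\ge2^{B+2}C$. $\Box$

We now fix $A$, and then $L$ and $\gamma$. The next lemma passes from one block statistic to all of them.

**Lemma 4.7.** *For every sufficiently large $k$ there is a multiple $W$ of $k$ with the following property. For every string $w$ there is a random $z\in\Sigma_A^W$ such that*

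1. *$\mathbb E[M(wz)-M(w)]\ge\gamma W/8$, and*
2. *the average of the distributions of the $W/k$ consecutive length-$k$ blocks of $z$ is uniform on $\Sigma_A^k$.*

**Proof.** Put $n_0=|w|$, fix any $\varphi$, and run the $\varphi$-strategy for $W$ steps. On a block with $S\le4k/(3R)+2U$, Lemma 4.3 and $R\ge2$ give
$$\sum\Gamma\ge\gamma\Big(k-\Big(1+\frac R{20}\Big)S+(2R-1)U\Big)\ge\gamma k\Big(1-\frac4{3R}-\frac1{15}\Big)\ge\frac{\gamma k}4 .$$
On every block the sum is at least $-\gamma Rk/20$.

By Lemmas 4.4 and 4.6, for large $W$ the expected proportion of blocks that violate the bound on $S$ is at most
$$Bk/W+C_AA^{-k}+A^22^{-k}.$$
Take $k$ large and then $W$ large, independently of $w$ and $\varphi$. The expected increase of $\Psi$ is then at least $\gamma W/5$. Since $0\le\Psi-M\le LR$, condition 1 holds for large $W$.

The distributions on $\Sigma_A^W$ satisfying 1 form a nonempty compact convex set. So do their average block distributions. If the latter set missed the uniform distribution, some $\varphi$ would strictly separate the two. This is impossible, because the $\varphi$-strategy satisfies 1 and gives $\varphi$ its uniform mean. $\Box$

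**Proof of Theorem 4.1.** Constants may now depend on $A$. Choose $k_t\to\infty$ so slowly that the corresponding lengths in Lemma 4.7 satisfy $W_t=O(t^{1/4})$. Build a random sequence $X\in\Sigma_A^\infty$ by applying the lemma with $k=k_t$ at stage $t$. Put $n_t=W_1+\dots+W_t$.

We use the strong law for martingale differences: if the $t$-th difference is $O(t^{1/4})$, then the sum of the first $t$ differences is almost surely $o(t)$.

Fix a string of length $\ell$. By condition 2, its conditional expected number of occurrences inside stage $t$ is
$$W_tA^{-\ell}+O(\ell W_t/k_t).$$
At most $\ell$ further occurrences cross each stage boundary. Since $k_t\to\infty$ and $W_{t+1}=o(n_t)$, the string almost surely has frequency $A^{-\ell}$ in $X$. So $X$ is almost surely the expansion of an $A$-normal, and hence $a$-normal, number $x$.

By condition 1 and the same strong law, almost surely
$$\liminf_t\frac{M(X\upharpoonright n_t)}{n_t}\ge\frac\gamma8 .$$

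Take $X$ with both properties. If $g(x)$ were normal in every base $b_j$, Weyl's criterion would give $\sum_{m<\ell}\cos(2\pi3^ib_j^mg(x))=o(\ell)$ as $\ell\to\infty$, for each $i$ and $j$. Then (2) would give $M(X\upharpoonright n)=o(n)$, a contradiction. $\Box$

Combining the two theorems gives the following classification.

**Corollary 4.8.** *Let $a\ge2$, let $\mathcal B$ be a nonempty set of bases, and let $\mathcal N_{\mathcal B}=\bigcap_{b\in\mathcal B}\mathcal N_b$. The following are equivalent.*

1. *No two bases in $\mathcal B$ are independent.*
2. *There are homeomorphisms of $[0,1]$, of distortion arbitrarily close to 1, that map $\mathcal N_a$ onto $\mathcal N_{\mathcal B}$.*
3. *There are bi-Lipschitz maps, of distortion arbitrarily close to 1, that map $\mathcal N_a$ into $\mathcal N_{\mathcal B}$.*

*If $\mathcal B$ contains infinitely many pairwise independent bases, then no bi-Lipschitz map $[0,1]\to\mathbb R$ sends every $a$-normal number to a number normal in all bases of $\mathcal B$. In particular, for every bi-Lipschitz enumerator $f$, some $f$-normal number is not absolutely normal.*

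**Proof.** Under 1, $\mathcal N_{\mathcal B}=\mathcal N_b$ for any $b\in\mathcal B$, so Theorem 3.1 gives 2. Clearly 2 implies 3. Theorem 4.1 with $R=2$ shows that 3 implies 1. For the remaining assertions, apply Theorem 4.1 with $R$ so large that $R^{1/\Lambda}$ exceeds the distortion, and use (1). $\Box$

## 5 Conclusions and open questions

Up to bi-Lipschitz changes of coordinates, the integer bases define a single finite-state dimension and a single set of normal numbers. Independent bases are distinguished by $C^1$ geometry, while absolute normality is already distinguished from normality by bi-Lipschitz geometry.

We have not optimized the exponent in Theorem 4.1. For finitely many bases that theorem excludes only maps of small distortion, and we do not know what happens beyond that range.

**Open question.** Is there a bi-Lipschitz map, of any distortion, that sends $\mathcal N_2$ into $\mathcal N_2\cap\mathcal N_3$? Is there one that sends $\mathcal N_2\cap\mathcal N_3$ onto $\mathcal N_5\cap\mathcal N_7$?

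The subdivision in Lemma 3.3 uses the order of the line.

**Open question.** Does Theorem 3.1 have an analogue for the finite-state dimension of points of $[0,1)^d$, $d\ge2$?

## References

[1] K. B. Athreya, J. M. Hitchcock, J. H. Lutz, and E. Mayordomo. Effective strong dimension in algorithmic information and computational complexity. *SIAM J. Comput.* 37, 2007.

[2] C. Bourke, J. M. Hitchcock, and N. V. Vinodchandran. Entropy rates and finite-state dimension. *Theoret. Comput. Sci.* 349, 2005.

[3] Y. Bugeaud. *Distribution Modulo One and Diophantine Approximation.* Cambridge University Press, 2012.

[4] W. Calvert, E. Gruner, E. Mayordomo, D. Turetsky, and J. D. Villano. Normality, relativization, and randomness. *Theory Comput. Syst.* 69, 2025.

[5] J. W. S. Cassels. On a problem of Steinhaus about normal numbers. *Colloq. Math.* 7, 1959.

[6] J. J. Dai, J. I. Lathrop, J. H. Lutz, and E. Mayordomo. Finite-state dimension. *Theoret. Comput. Sci.* 310, 2004.

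[7] D. Doty, J. H. Lutz, and S. Nandakumar. Finite-state dimension and real arithmetic. *Inform. and Comput.* 205, 2007.

[8] D. Doty and P. Moser. Finite-state dimension and lossy decompressors. arXiv:cs/0609096, 2006.

[9] C. Freer, B. Kjos-Hanssen, A. Nies, and F. Stephan. Algorithmic aspects of Lipschitz functions. *Computability* 3, 2014.

[10] H. Furstenberg. Disjointness in ergodic theory, minimal sets, and a problem in Diophantine approximation. *Math. Systems Theory* 1, 1967.

[11] M. Hochman and P. Shmerkin. Equidistribution from fractal measures. *Invent. Math.* 202, 2015.

[12] B. Host. Nombres normaux, entropie, translations. *Israel J. Math.* 91, 1995.

[13] C. Manai. On normality preserving operations. arXiv:2609.24665, 2026.

[14] P. Mattila and P. Saaranen. Ahlfors–David regular sets and bilipschitz maps. *Ann. Acad. Sci. Fenn. Math.* 34, 2009.

[15] E. Mayordomo. A point to set principle for finite-state dimension. arXiv:2208.00157, 2022.

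[16] S. Nandakumar and S. Pulari. Real numbers equally compressible in every base. arXiv:2208.06340, 2022.

[17] F. L. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *St. Petersburg Math. J.* 5, 1994.

[18] S. Pulari. On normality and equidistribution for separator enumerators. arXiv:2602.01199, 2026.

[19] W. M. Schmidt. On normal numbers. *Pacific J. Math.* 10, 1960.

[20] P. Shmerkin. On Furstenberg's intersection conjecture, self-similar measures, and the $L^q$ norms of convolutions. *Ann. of Math.* 189, 2019.

[21] M. Wu. A proof of Furstenberg's conjecture on the intersections of $\times p$- and $\times q$-invariant sets. *Ann. of Math.* 189, 2019.
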